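# Where the Import Points Lie

Claude

*Autonomous unpublished manuscript*

**Abstract**

The import vector machine (IVM) approximates kernel logistic regression (KLR) by adding training points to the model one at a time. The support points of a support vector machine (SVM) have a simple description, but none is known for the import points. In this paper, we give one for periodic Matérn kernels of any order $s$ in any dimension $d$. With the regularization parameter tuned to the sample size, the density of the import points is comparable to $[\rho\,p(1-p)(Lf_0)^2]^{d/(4s+d)}$, suitably normalized. Here $\rho$ is the input density, $p$ the class probability, $f_0$ the log-odds and $L$ the inverse of the kernel. The constants depend only on $s$ and $d$. In symmetric problems the import points therefore avoid the classification boundary. We also show that the error of the IVM is within a constant factor of the best possible with the same number of basis functions, and that $O(n^{d/(4s+d)})$ import points give the minimax rate. The results extend to several classes.

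**Keywords:** classification, forward selection, import vector machine, kernel logistic regression, knot density, Matérn kernel, multi-class learning.

## 1 Introduction

Let $(x_1,y_1),\ldots,(x_n,y_n)$ be independent copies of a pair $(X,Y)$, where the input has density $\rho$ and $Y\in\{-1,1\}$. Write $p(x)=P(Y=1\mid X=x)$ and $f_0=\ln[p/(1-p)]$. Sparse kernel classifiers keep only some of the $x_i$ to index their basis functions. The SVM keeps those that are misclassified or close to the boundary. The IVM of Zhu & Hastie (2005) keeps the *import points*, which it finds by forward selection on the regularized likelihood.

Zhu & Hastie observed that import points appear both near the boundary and far from it, and suggested that the distant ones help to estimate $p$. This raises a question that does not seem to have been studied: *how are the import points distributed over the input space?* Unlike support points, they satisfy no optimality condition as a set. Each depends on all the earlier choices, and nothing in the algorithm prevents them from clustering.

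We show that they nevertheless follow a simple law. For a Matérn kernel with inverse $L$, their density is, within constant factors, the normalization of

$$\big[\rho(x)\;p(x)(1-p(x))\;(Lf_0(x))^2\big]^{d/(4s+d)}.$$

The factor $p(1-p)$ pulls them towards the boundary, with an exponent below $1/3$. The factor $(Lf_0)^2$ measures the local roughness of the log-odds. It can vanish on the boundary, and then the import points stay away.

Section 2 describes the setting and earlier work. Section 3 states the results, and Section 4 works through an example. Section 5 treats more than two classes. The proofs are in the Appendix.

## 2 Kernel logistic regression and import points

We take the inputs to lie in the torus $T=(\mathbb R/\mathbb Z)^d$, which removes edge effects. Fix $\kappa>0$ and a real number $s>d/2$. The operator $L=(\kappa^2-\Delta)^s$ has eigenvalues $L_\xi=(\kappa^2+4\pi^2|\xi|^2)^s$, $\xi\in\mathbb Z^d$. Its inverse is given by the periodic Matérn kernel

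$$K(x,x')=\sum_{\xi}L_\xi^{-1}\exp\big(2\pi i\,\xi\cdot(x-x')\big).$$

The reproducing kernel Hilbert space $\mathcal H_K$ has inner product $\langle u,v\rangle=\int uLv$. KLR minimizes

$$H(f)=\frac1n\sum_{i=1}^n\ln\big(1+\exp(-y_if(x_i))\big)+\frac\lambda2\langle f,f\rangle .$$

For a finite set $S$, let $V_S$ be the span of $K(\cdot,x)$, $x\in S$, and let $f_S$ minimize $H$ over $V_S$. The largest decrease available from one more training point is

$$\gamma(S)=\max_i\big[H(f_S)-H(f_{S\cup\{x_i\}})\big].$$

The basic IVM algorithm starts from $S_0=\emptyset$ and forms $S_j$ by adding a point that attains $\gamma(S_{j-1})$. We allow any new point that achieves at least half of it.

We measure the error of a fitted function by

$$\mathcal E(f)=\int w\,(f-f_0)^2,\qquad w=\rho\,p(1-p).$$

To leading order, this is twice the excess expected negative log-likelihood.

### 2.1 Assumptions

We assume throughout that:

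1. The density $\rho$ is continuous and positive.
2. For some $k\ge0$, the function $\varphi=Lf_0$ is of class $C^k$, and at each point either $\varphi$ or one of its derivatives of order at most $k$ is non-zero.
3. The regularization parameter satisfies $\lambda\asymp n^{-2s/(4s+d)}$.

The second assumption allows $\varphi$ to change sign, and holds with $k=1$ for a generic smooth $f_0$. The third is the usual tuning for a function with $2s$ derivatives, for which the minimax rate is $n^{-4s/(4s+d)}$ (Stone, 1982). We write

$$a=\frac d{4s+d},\qquad M=n^a,\qquad \psi=(w\varphi^2)^a,\qquad I=\int\psi,\qquad \nu(F)=\frac1I\int_F\psi .$$

The effective number of degrees of freedom of the full KLR fit is of order $M$.

### 2.2 Earlier work

In one dimension, the density $\psi/I$ has the same form as the asymptotically optimal knot density for least squares splines (Agarwal & Studden, 1980). That theory concerns knots placed with knowledge of the target. It does not cover stepwise procedures such as the IVM or the hybrid adaptive splines of Luo & Wahba (1997).

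The general guarantee for forward selection is an error of order $1/m$ after $m$ steps (Barron *et al.*, 2008; Shalev-Shwartz *et al.*, 2010). Siegel & Xu (2022) obtain faster rates for the orthogonal greedy algorithm in a Hilbert space, which selects by a different rule. Random subsets drawn by leverage scores reach optimal rates for KLR with a logarithmic factor more than $M$ points (Marteau-Ferey *et al.*, 2019).

The closest results concern kernel interpolation, where forward selection in the $\mathcal H_K$ norm is called $f/P$-greedy (Wenzel *et al.*, 2023; Santin *et al.*, 2023). The recent preprint *Greedy kernel quadrature* (2026) proves the optimal rate in that norm when $Lf_0$ is a positive doubling measure. It also bounds the average of the power function, which limits the gaps between the points but not their accumulation. Its key observation, that a small error forces a small power function, has a counterpart in our Lemma 9. In our problem the likelihood, rather than the $\mathcal H_K$ norm, drives the selection. The exponents are different, the labels are noisy and $Lf_0$ is signed.

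Greedy points are known to be quasi-uniform when the rule ignores the outputs or is constrained to keep the points apart (Wenzel *et al.*, 2021). The locations of inducing points in Gaussian process classification have been examined empirically (Hernández-Lobato & Hernández-Lobato, 2016). We know of no earlier two-sided density law for unconstrained forward selection.

## 3 The distribution of the import points

Fix $b$ with $d/(4s)<b<1$. The value $b=1/2$ is always allowed.

**Theorem 1** *There are constants $0<c_0<C_0$, depending only on $s$ and $d$, with the following property. Suppose $m\ge M^b$ and $m=o(M)$. Let $F\subset T$ be a Borel set whose boundary has measure zero, with $\nu(F)>0$. Then, with probability tending to one,*

$$c_0\,\nu(F)\;\le\;\frac{|S_m\cap F|}{m}\;\le\;C_0\,\nu(F).$$

The constants do not depend on $F$, $\rho$, $p$ or $\kappa$. Since each factor of $\psi$ can vary by an arbitrarily large ratio, the theorem identifies all three factors and their exponents.

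### 3.1 Comparison with the best subset

Forward selection is a substitute for a search over all subsets. The next theorem bounds what the substitution costs.

**Theorem 2** *(a) For $M^b\le m\le n$,*

$$\mathcal E(f_{S_m})=O_P\big(m^{-4s/d}+n^{-4s/(4s+d)}\big).$$

*(b) If also $m=o(M)$, then with probability tending to one,*

$$c_0\,I^{1/a}m^{-4s/d}\;\le\;\inf_{S\subset T,\ |S|\le m}\ \inf_{f\in V_S}\mathcal E(f)\;\le\;\mathcal E(f_{S_m})\;\le\;C_0\,I^{1/a}m^{-4s/d},$$

*where $c_0>0$ and $C_0$ depend only on $s$ and $d$.*

The competitor in (b) knows $f_0$ and may put its centers anywhere. Part (a) explains the upper limit on $m$ in Theorem 1: the minimax rate has already been reached when $m$ is of order $M$.

### 3.2 The stopping rule

Zhu & Hastie stop when the relative decrease of $H$ falls below a tolerance $\epsilon$. The proofs show how $\epsilon$ should scale.

**Corollary 3** *Stop at the first step whose relative decrease of $H$ is below $1/n$. Then the IVM has $O_P(n^{d/(4s+d)})$ import points and error $O_P(n^{-4s/(4s+d)})$.*

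## 4 An example

Let $\rho=1$ and $f_0(x)=\omega\sin(2\pi x^{(1)})$, where $x^{(1)}$ is the first coordinate and $\omega>0$. The Bayes boundary consists of the hyperplanes $x^{(1)}=0$ and $x^{(1)}=1/2$. Since $Lf_0$ is a multiple of $f_0$,

$$\psi\;\propto\;\Big[p(1-p)\,\ln^2\frac p{1-p}\Big]^a .$$

As a function of $p$, this vanishes at $0$, $1/2$ and $1$, and peaks near $0.083$ and $0.917$.

For small fixed $t$, the region within distance $t$ of the boundary has probability $4t$. By Theorem 1, its share of the import points is only of order $t^{1+2a}$. Training points very near the boundary are thus *less* likely to be imported than typical ones. The same happens whenever $f_0$ is odd under a coordinate reflection, because $Lf_0$ then vanishes on the mirror.

Now let $\omega$ be large, so that the classes are well separated. For each $\delta>0$ there are $0<u_1<u_2$, not depending on $\omega$, such that asymptotically all but a fraction $\delta$ of the import points satisfy $u_1\le|f_0|\le u_2$. These bands flank the boundary, and they contain only a fraction $O(1/\omega)$ of the training data.

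## 5 Multi-class case

Suppose there are $N$ classes with positive probabilities $\mathbf p=(p_1,\ldots,p_N)^T$. The multi-class IVM uses the multinomial likelihood with penalty $\frac\lambda2\sum_c\langle f_c,f_c\rangle$, and all classes share one set of import points. Let $\mathbf f_0$ be the vector of log-probabilities, centered to sum to zero. Put

$$\boldsymbol\varphi=L\mathbf f_0,\qquad \mathbf W=\rho\,(\mathrm{diag}\,\mathbf p-\mathbf p\mathbf p^T),\qquad \mathcal E(\mathbf f)=\int(\mathbf f-\mathbf f_0)^T\mathbf W(\mathbf f-\mathbf f_0),$$

and impose Assumption 2 on the vector $\boldsymbol\varphi$.

**Theorem 4** *Theorems 1 and 2 and Corollary 3 hold for the multi-class IVM with*

$$\psi(x)=(\boldsymbol\varphi^T\mathbf W\boldsymbol\varphi)^a=\Big[\rho(x)\,\mathrm{Var}\big(\varphi_Y(x)\mid X=x\big)\Big]^a .$$

*The constants $c_0$ and $C_0$ do not depend on $N$.*

Import points therefore go where the locally probable classes differ in the roughness of their log-probabilities.

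## 6 Discussion

The import points behave like well-placed spline knots. Their density is governed by the difficulty of approximating the log-odds, weighted by the Fisher information, and forward selection finds this density without estimating $Lf_0$.

The main difficulty is to show that no region receives too many points. The residual score vanishes at every earlier import point, and still does so after multiplication by a cut-off function. This makes the localized interactions between steps a triangular array. The array is also nearly symmetric, so it is nearly diagonal. Hence the decrease in $H$ earned by the points in a region is paid for by the error in that region (Lemma 12). The argument needs no separation between the points.

The results have limits. They determine the density up to constant factors, and we do not know whether an exact limit exists. They concern fully refitted models rather than the one-step Newton shortcut. They also do not cover the Gaussian radial kernel. The exponent $a$ tends to zero as $s\to\infty$, which suggests that the labels matter much less for that kernel, but we have not proved this.

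## Appendix

### Preliminaries

Constants $c_0,C_0$ depend only on $s$ and $d$. Constants $c,C$ may also depend on the model, on fixed test functions and on the level $\alpha$ below. All are positive and may change from line to line. We take $n$ large.

Let $|u|_t=\|(\kappa^2-\Delta)^{t/2}u\|_{L^2}$, so that $|u|_s$ is the $\mathcal H_K$ norm. Define

$$\langle u,v\rangle_\lambda=\int wuv+\lambda\langle u,v\rangle .$$

Since $\|u\|_\lambda^2\asymp\sum_\xi(1+\lambda L_\xi)|\hat u(\xi)|^2$, we have

$$\|u\|_\infty^2\le CM\|u\|_\lambda^2,\qquad |u|_t\le C\lambda^{-t/(2s)}\|u\|_\lambda\quad(0\le t\le s).\tag{1}$$

We use two standard facts. For smooth $\zeta$, multiplication by $\zeta$ is bounded in each norm $|\cdot|_t$, and the commutator $[L,\zeta]u=L(\zeta u)-\zeta Lu$ satisfies

$$|[L,\zeta]u|_t\le C|u|_{t+2s-1}\qquad(t\in\mathbb R)\tag{2}$$

(Taylor, 1981). For an integer $l>s$, the moment inequality for fractional powers (Haase, 2006) gives

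$$\|Lu\|_\infty\le C\|u\|_\infty^{1-s/l}\,\|(\kappa^2-\Delta)^lu\|_\infty^{s/l}.\tag{3}$$

Write $P_n$ for the average over the training inputs. Given $\alpha>0$, the following hold with probability at least $1-\alpha$, for all $u,v\in\mathcal H_K$ and all dyadic cubes $Q$ of volume $|Q|\ge n^{-1/2}$:

$$\Big|P_n(guv/\rho)-\int guv\Big|\le CMn^{-1/2}\|u\|_\lambda\|v\|_\lambda\qquad(g=1,\ g=w),\tag{4}$$

$$|\langle\nabla H(f_0),u\rangle|\le C\lambda\|u\|_\lambda,\tag{5}$$

$$\Big|P_n(u\varphi/\rho)-\int u\varphi\Big|\le Cn^{-1/2}|u|_s,\qquad P_n(1_Q/\rho)\le2|Q|.\tag{6}$$

The bound on cubes follows from Bernstein's inequality and a union bound. The others follow from Chebyshev's inequality for averages in a Hilbert space. By (1), point evaluation has squared norm at most $CM$ with respect to $\|\cdot\|_\lambda$, so the summands in (4) have Hilbert–Schmidt norm at most $CM$. The likelihood part of (5) has mean zero and expected squared norm at most $CM/n\asymp\lambda^2$, and the penalty part is $\lambda\int u\varphi$.

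From now on we work on this event, and every $o(\cdot)$ is uniform over it. This suffices, because $\alpha$ is arbitrary and does not affect $c_0$ or $C_0$. Note that $M^3=o(n)$, $\lambda\sqrt M\to0$ and $n^{-1/2}\le C\lambda$.

By (4), the Hessian satisfies $H''(f)(u,u)\le C\|u\|_\lambda^2$ for all $f$. It is at least $c\|u\|_\lambda^2$ when $\|f-f_0\|_\infty\le C$. When $\|f-f_0\|_\infty$ is bounded by a negative power of $n$,

$$|H''(f)(u,v)-\langle u,v\rangle_\lambda|\le n^{-c}\|u\|_\lambda\|v\|_\lambda.\tag{7}$$

For a set $S$ of training inputs, put

$$e_S=f_S-f_0,\qquad R_S=-\nabla H(f_S),$$

$$D(S)=H(f_S)-H(f_0),\qquad B(S)=D(S)-\langle\nabla H(f_0),e_S\rangle\ge0 .$$

The score $R_S\in\mathcal H_K$ is orthogonal to $V_S$, so *it vanishes on $S$*. We omit $S$ when it is clear.

**Lemma 5** *For every $S$,*

$$\|e\|_\lambda\le C(\sqrt B+\sqrt M\,B),\qquad \tfrac12B-C\lambda^2\le D\le2B+C\lambda^2,$$

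$$B\le C,\qquad |R|_s\le C(\sqrt B+\lambda).$$

**Proof** The convex function $u\mapsto H(f_0+u)-H(f_0)-\langle\nabla H(f_0),u\rangle$ vanishes at $0$. By (1), it is at least $c\|u\|_\lambda^2$ for $\|u\|_\lambda\le M^{-1/2}$. By convexity, it is at least $cM^{-1/2}\|u\|_\lambda$ for larger $u$. This gives the first bound, and (5) gives the second. The third follows from $D\le H(0)=\ln2$. Finally, $H$ is convex with Lipschitz gradient, so $|\nabla H(f_S)-\nabla H(f_0)|_s^2\le CB$. Also $|\nabla H(f_0)|_s\le C\lambda$ by (5). □

### Full cubes and empty balls

Let $\ell=\lceil2s\rceil$. Call a dyadic cube $Q$ *full* if each of its dyadic subcubes $J$ generations down contains a point of $S$. By Markov's inequality for polynomials, we can fix $J=J(s,d)$ so that $\sup_Q|P|\le2\max_{S\cap Q}|P|$ whenever $Q$ is full and $\deg P\le\ell$. The next lemma is the norming set argument of Jetter *et al.* (1999), combined with the Fourier estimate of Wu & Schaback (1993).

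**Lemma 6** *Let $x$ lie in a full cube of side $h$, with $h^{2s}\ge c\lambda$. There is $q\in K(\cdot,x)+V_S$ with $\|q\|_\lambda^2\le Ch^{4s-d}$. If $h\to0$ and $h^{2s}/\lambda\to\infty$, then eventually $\|q\|_\lambda^2\le C_0\,w(x)h^{4s-d}$, uniformly in $x$.*

**Proof** By the Hahn–Banach theorem, there are weights $a_z$, $z\in S\cap Q$, with $\sum|a_z|\le2$ and $\sum a_zP(z)=P(x)$ for $\deg P\le\ell$. Let $q=K(\cdot,x)-\sum a_zK(\cdot,z)$. Taylor's theorem gives

$$|\hat q(\xi)|\le C_0\min\{1,(h|\xi|)^{\ell+1}\}/L_\xi .$$

Summing over $\xi$ gives $|q|_0^2\le C_0h^{4s-d}$ and $|q|_s^2\le C_0h^{2s-d}$, which proves the first claim.

The kernel is smooth off the diagonal. Hence, outside any fixed neighborhood of $x$, we have $q^2=O(h^{2\ell+2})=o(h^{4s-d})$. The second claim follows because $w$ is continuous and positive. □

Fix a smooth $\chi\ge0$ with integral one, supported inside the unit ball. For a ball with center $z$ and radius $r$, put $\bar\varphi=\int\varphi(z+ry)\chi(y)\,dy$. Call the ball *steady* if $|\varphi|\le3|\bar\varphi|$ on it. Away from the zeros of $\varphi$, all small balls are steady.

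**Lemma 7** *There is a constant $A$, depending only on $\varphi$, $s$ and $d$, with the following property. For every cube $Q$ of side $h\le1$, we have $\sup_Q|\varphi|\ge h^k/A$. Moreover, every subcube of side $2^{-J-1}h$ contains a steady ball of radius $h/A$ with $|\bar\varphi|\ge\sup_Q|\varphi|/A$.*

**Proof** Write $Q=x+h[0,1]^d$. The Taylor polynomial of degree $k$ of $y\mapsto\varphi(x+hy)$ has a coefficient of size at least $ch^k$, and the remainder is $o(h^k)$ uniformly in $x$. This proves the first claim for small $h$. For other $h$ it follows by compactness, since $\varphi$ vanishes on no open set.

It also follows that the functions $\varphi(x+hy)/\sup_Q|\varphi|$ form a relatively compact subset of $C([0,1]^d)$. Each limit point is a rescaled copy of $\varphi$ or a non-zero polynomial, so it vanishes on no subcube. By compactness, the maximum modulus on the middle half of any subcube of side $2^{-J-1}$ is bounded below. By equicontinuity, a ball of fixed small radius about the maximizer has the required properties. □

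**Lemma 8** *Let $S\subset T$ be finite, $f\in V_S$ and $e=f-f_0$. Take finitely many disjoint steady balls that contain no point of $S$, with centers $z_i$ and radii $r_i\le\bar r$. Put $\beta_i=r_i^{2s+d/2}\bar\varphi_i$.*

*(a) We have $\sum\beta_i^2\le C|e|_0^2$.*

*(b) For each continuous $g\ge0$, as $\bar r\to0$,*

$$\sum g(z_i)\beta_i^2\le C_0\int ge^2+o(1)\,|e|_0^2 .$$

*(c) If $f=f_S$ and $r_i^{2s}\ge c\lambda$ for all $i$, then $\sum\beta_i^2\le CB(S)$.*

**Proof** Let $\chi_i(x)=r_i^{2s-d/2}\chi((x-z_i)/r_i)$, so that $\int\varphi\chi_i=\beta_i$. For $u=\sum u_i\chi_i$ and $0\le t\le3s$,

$$|u|_t^2\le C\sum u_i^2\,r_i^{4s-2t},\tag{8}$$

and $C$ may be replaced by $C_0$ once $\kappa\bar r\le1$. Indeed, disjointness of the supports gives this bound for every even integer $t\ge0$, and interpolation gives the rest.

For smooth $\zeta$, the function $\zeta u$ vanishes on $S$, so it is orthogonal to $f$. Hence

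$$-\int\zeta u\varphi=\langle e,\zeta u\rangle=\int\zeta e\,Lu+\int e\,[L,\zeta]u .$$

Take $u_i=\int\zeta\varphi\chi_i$. For $\zeta=1$, (8) gives (a). In general, (2) and (8) give, for small $\bar r$,

$$\Big(\sum u_i^2\Big)^{1/2}\le C_0|\zeta e|_0+C\bar r|e|_0 .$$

By steadiness, $u_i=\zeta(z_i)\beta_i+O(\bar r|\beta_i|)$. With (a), this proves (b) for $g=\zeta^2$. Uniform approximation and (a) extend it to all $g$.

For (c), take $u=-\sum\beta_i\chi_i$ and $U=Lu$, so that $\int eU=\sum\beta_i^2$. By (8), $\|U\|_\lambda^2\le C\sum\beta_i^2$. By (3), the balls with radii in $(r/2,r]$ together contribute at most $Cr^{2s}$ to $\|U\|_\infty$. Summing over dyadic $r$ gives $\|U\|_\infty\le C$.

The likelihood part of $B$ is $P_n[\ln(1-p+p\exp e)-pe]$. Whenever $p+v\in[0,1]$,

$$\ln(1-p+p\exp e)-pe\;\ge\;ev-\mathrm{KL}(p+v\,\|\,p)\;\ge\;ev-\frac{v^2}{p(1-p)},$$

where KL is the Kullback–Leibler divergence between Bernoulli laws. Take $v=tU/\rho$ for a small constant $t>0$. Then (4) gives

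$$B\ge(t-Ct^2)\sum\beta_i^2-CtMn^{-1/2}\|e\|_\lambda\Big(\sum\beta_i^2\Big)^{1/2}.$$

By Lemma 5 and $M^3=o(n)$, we have $Mn^{-1/2}\|e\|_\lambda\le C\sqrt B$. This proves (c). □

We now build an adaptive partition in the manner of Birman & Solomyak (1967). For a cube of side $h$, let

$$\Gamma(Q)=h^{4s+d}\sup_Qw\varphi^2=\big(|Q|\sup_Q\psi\big)^{1/a}.$$

Given $S$ and $\theta\ge c/n$, start from $[0,1)^d$. Split a cube into its $2^d$ children whenever $\Gamma(Q)>\theta$ and all the children are full. Call the final cubes *leaves*. A leaf $Q$ other than $[0,1)^d$ is full, and its parent $Q^+$ gives

$$1\le2^d\theta^{-a}|Q|\sup_{Q^+}\psi.\tag{9}$$

In particular, every leaf has $|Q|\ge c/M$ and $h^{2s}\ge c\lambda$.

Call a leaf *open* if $\Gamma(Q)>\theta$. An open leaf has a child that is not full. It therefore contains a subcube of side $2^{-J-1}h$ with no point of $S$. For any weights $g_Q\ge0$,

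$$\sum_{\text{leaves}}g_Q\sqrt{\Gamma(Q)}\;\le\;\sqrt\theta\sum_{\text{leaves}}g_Q+\frac1{\sqrt\theta}\sum_{\text{open}}g_Q\Gamma(Q).\tag{10}$$

### Proof of Theorem 2(a) and Corollary 3

Let $\tau(\eta)$ be the first $j$ with $\gamma(S_j)\le\eta$. Each of the first $\tau(\eta)$ steps decreases $H$ by more than $\eta/2$.

**Lemma 9** *Fix $c_1>0$ and let $c_1/n\le\eta\le2$. If $\gamma(S)\le\eta$, then $B(S)\le C\eta^{1-a}$. Moreover, $\tau(\eta)\le C\eta^{-a}$.*

**Proof** Let $x$ be a training input and $q\in K(\cdot,x)+V_S$, so that $\langle R,q\rangle=R(x)$. The functions $f_S\pm\sqrt\eta\,q/\|q\|_\lambda$ belong to $V_{S\cup\{x\}}$, so neither lowers $H$ by more than $\eta$. The upper bound on the Hessian gives

$$|R(x)|\le C\sqrt\eta\,\|q\|_\lambda.\tag{11}$$

Form the partition with some $\theta\ge\eta$. On each leaf take $q$ from Lemma 6, or take $q=K(\cdot,x)$ if the only leaf is $[0,1)^d$. By convexity, (6), (11) and Lemma 5,

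$$D\le\langle R,f_0-f_S\rangle=\int R\varphi\le C\sqrt\eta\sum_{\text{leaves}}\sqrt{\Gamma(Q)}+C\lambda(\sqrt B+\lambda).$$

By (9), there are at most $1+C\theta^{-a}$ leaves. By Lemmas 7 and 8(c), $\sum_{\text{open}}\Gamma(Q)\le CB$. Thus (10) gives

$$\tfrac12B\le C\sqrt{\eta\theta}\,(1+\theta^{-a})+C\sqrt{\eta/\theta}\;B+C\lambda(\sqrt B+\lambda).$$

Take $\theta$ to be a large constant multiple of $\eta$. Since $\lambda^2\asymp n^{a-1}\le C\eta^{1-a}$, we get $B\le C\eta^{1-a}$.

For $\eta\le1$, Lemma 5 now shows that $H$ decreases by at most $C\eta^{1-a}$ in total after step $\tau(2\eta)$. Hence $\tau(\eta)-\tau(2\eta)\le C\eta^{-a}$. Sum this over $\eta,2\eta,4\eta,\ldots$, noting that $\tau$ vanishes on $[1,\infty)$. □

Take $\eta=\max\{1/n,(C/m)^{1/a}\}$, so that $\tau(\eta)\le m$. Since $D(S_j)$ is non-increasing in $j$, Lemmas 5 and 9 give $B(S_m)\le C(m^{-4s/d}+\lambda^2)$. For $m\ge M^b$ this is at most $C/M$, so $\|e_{S_m}\|_\lambda^2\le CB(S_m)$. This proves Theorem 2(a).

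For Corollary 3, note that $H(f_0)\ge\ln(1+\exp(-\|f_0\|_\infty))$. Hence $c<H(f_S)\le\ln2$ for all $S$. The rule therefore stops at a step $j\le\tau(c/n)+1\le CM$, and $\gamma(S_{j-1})\le2/n$. Lemmas 5 and 9 give $\|e_{S_j}\|_\lambda^2\le C\lambda^2$. □

### Localization

From now on $M^b\le m=o(M)$, and we put $E=m^{-4s/d}$. Then $\lambda^2=o(E)$ and $ME\le n^{-c}$.

Call $S$ *late* if $D(S)\le CE$, for a fixed but arbitrary $C$. For late $S$, Lemma 5 and (1) give $\|e\|_\lambda^2\le CE$ and $\|e\|_\infty\le n^{-c}$. So (7) holds on segments joining late fits to each other or to $f_0$. In particular,

$$D(S)=\tfrac12\|e_S\|_\lambda^2+o(E).\tag{12}$$

By Lemmas 7 and 8(a), a cube of side $h$ that misses a late set satisfies $h^{4s+d+2k}\le CE$. Hence every point of $T$ is within $n^{-c}$ of a late set.

**Lemma 10** *Let $\zeta$ be smooth and $\sigma,\delta\in\mathcal H_K$. Suppose that $\sigma$ vanishes on a late set, and that $|\langle\sigma,v\rangle-\langle\delta,v\rangle_\lambda|\le\varepsilon\|v\|_\lambda$ for all $v$. Then, for all $v$,*

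$$|\langle\zeta^2\sigma,v\rangle-\langle\zeta\delta,\zeta v\rangle_\lambda|\le C\big(\varepsilon+n^{-c}\|\delta\|_\lambda\big)\|v\|_\lambda .$$

**Proof** The difference on the left equals

$$\big(\langle\sigma,\zeta^2v\rangle-\langle\delta,\zeta^2v\rangle_\lambda\big)+\lambda\int\delta\,[L,\zeta](\zeta v)+\int v\,[L,\zeta^2]\sigma .$$

The first term is bounded by $C\varepsilon\|v\|_\lambda$. By (2) and (1), the second is bounded by

$$C\lambda|\delta|_{s-1/2}|v|_{s-1/2}\le C\lambda^{1/(2s)}\|\delta\|_\lambda\|v\|_\lambda .$$

For the third, put $Z=\|\delta\|_\lambda+\varepsilon$. We have $|\langle\sigma,v\rangle|\le Z\|v\|_\lambda$ for all $v$, so $|\sigma|_s\le CZ$ and

$$\sum_\xi\frac{L_\xi^2|\hat\sigma(\xi)|^2}{1+\lambda L_\xi}\le CZ^2 .$$

Write $\sigma=\sigma'+\sigma''$, where $\sigma'$ contains the frequencies with $\lambda L_\xi\le1$. Then $|\sigma'|_{2s}\le CZ$ and $|\sigma''|_s\le C\sqrt\lambda\,Z$.

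By Sobolev embedding, $\sigma$ is Hölder continuous with constant $CZ$. It vanishes on a late set, so $|\sigma'|_0\le\|\sigma\|_\infty\le n^{-c}Z$. Interpolation gives $|\sigma'|_{2s-1}\le n^{-c}Z$. By (2) and (1), the third term is bounded by

$$C|v|_0|\sigma'|_{2s-1}+C|v|_{s-1/2}|\sigma''|_{s-1/2}\le C\big(n^{-c}+\lambda^{1/(4s)}\big)Z\|v\|_\lambda .\qquad\square$$

**Lemma 11** *Let $\eta$ be a fixed positive multiple of $m^{-1/a}$, and let $\zeta$ be smooth. If $\gamma(S)\le\eta$, then $S$ is late and*

$$\|\zeta e_S\|_\lambda^2\le C_0\,\eta^{1-a}\int\zeta^2\psi+o(E).$$

**Proof** We have $\eta^{1-a}\asymp E$, so $S$ is late by Lemmas 5 and 9. Let $X=\|\zeta e\|_\lambda^2$. By (5) and (7), Lemma 10 applies with $\sigma=R$, $\delta=-e$ and $\varepsilon=o(\sqrt E)$. Since $\zeta^2R$ vanishes on $S$,

$$X=\langle\zeta^2R,f_0-f_S\rangle+o(E)=\int\zeta^2R\varphi+o(E).$$

Form the partition with $\theta$ a fixed multiple of $\eta$. The sides of the leaves tend to zero uniformly. For open leaves this holds because $S$ is late, and for the others because $ch^{4s+d+2k}\le\Gamma(Q)\le\theta$. Also $h^{2s}/\lambda\to\infty$, by (9) and $m=o(M)$. So the second bound of Lemma 6 applies.

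By (1) and (7), inequality (11) now holds with $C=2$. Put $g_Q=\sup_Q\zeta^2$. Then (6) gives

$$X\le C_0\sqrt\eta\sum_{\text{leaves}}g_Q\sqrt{\Gamma(Q)}+o(E).$$

By (9) and convergence of Riemann sums,

$$\sum_{\text{leaves}}g_Q\le2^d\theta^{-a}\Big(\int\zeta^2\psi+o(1)\Big).$$

By Lemma 7 and Lemma 8(a,b) with $g=\zeta^2w$,

$$\sum_{\text{open}}g_Q\Gamma(Q)\le C_1X+o(E),\tag{13}$$

where $C_1$ depends on the model but not on $\zeta$ or $\theta$. Suppose first that $\varphi$ has no zero on the support of $\zeta$. Then we may use the balls inscribed in the empty subcubes in place of those from Lemma 7, and $C_1$ depends only on $s$ and $d$.

Insert these bounds in (10), and take $\theta=(2C_0C_1)^2\eta$ to absorb $X$. This proves the lemma when the support of $\zeta$ avoids the zeros of $\varphi$. For arbitrary $\zeta$, it proves the same bound with a constant $C_2$ that depends on the model but not on $\zeta$.

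Finally, given $t>0$, write $\zeta=\zeta_1+\zeta_2$ with $\zeta_i$ smooth and $|\zeta_i|\le|\zeta|$. Choose $\zeta_1$ to vanish near the zeros of $\varphi$, and $\zeta_2$ to be supported in $\{\psi<t\}$. Then

$$X\le2\eta^{1-a}\Big(C_0\int\zeta^2\psi+C_2t\|\zeta\|_\infty^2\Big)+o(E).$$

Since $t$ is arbitrary, the lemma follows. □

Let $x_{(j)}$ be the $j$th import point, and let $\gamma_j=H(f_{S_{j-1}})-H(f_{S_j})$. The next proof uses the Rademacher–Menshov bisection, as in the bound for triangular truncation of Kwapień & Pełczyński (1970).

**Lemma 12** *If $S_{j_1}$ is late, $j_1\le j_2\le n$ and $\zeta$ is smooth, then*

$$\sum_{j_1<j\le j_2}\zeta^2(x_{(j)})\,\gamma_j\;\le\;\|\zeta(f_{S_{j_2}}-f_{S_{j_1}})\|_\lambda^2+o(E).$$

**Proof** All $S_j$ with $j\ge j_1$ are late. For a block of steps $G=(i,j]\subset(j_1,j_2]$, put

$$\delta_G=f_{S_j}-f_{S_i},\qquad\sigma_G=R_{S_i}-R_{S_j},\qquad\Phi(G)=\langle\zeta^2\sigma_G,\delta_G\rangle .$$

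Then $\sigma_G$ vanishes on $S_i$, and $\delta_G\in V_{S_j}$. By (7), Lemma 10 applies to this pair with $\varepsilon=n^{-c}\|\delta_G\|_\lambda$. Since $f_{S_j}$ minimizes $H$ over a space containing $f_{S_i}$, (7) also gives

$$\|\delta_G\|_\lambda^2\le4\sum_{l\in G}\gamma_l.\tag{14}$$

Consider a single step $G=\{j\}$. The function $\sigma_G$ vanishes on all of $S_j$ except possibly $x_{(j)}$. Hence, by the reproducing property and convexity,

$$\Phi(\{j\})=\zeta^2(x_{(j)})\langle\sigma_G,\delta_G\rangle=\zeta^2(x_{(j)})\langle R_{S_{j-1}},\delta_G\rangle\ge\zeta^2(x_{(j)})\gamma_j .$$

Now split a longer block $G$ into an earlier half $G'$ and a later half $G''$, as equally as possible. Then

$$\Phi(G)-\Phi(G')-\Phi(G'')=\langle\zeta^2\sigma_{G'},\delta_{G''}\rangle+\langle\zeta^2\sigma_{G''},\delta_{G'}\rangle .$$

The last term is zero, because $\sigma_{G''}$ vanishes at every center used by $\delta_{G'}$. By Lemma 10, both terms are within $n^{-c}\|\delta_{G'}\|_\lambda\|\delta_{G''}\|_\lambda$ of the same number $\langle\zeta\delta_{G'},\zeta\delta_{G''}\rangle_\lambda$. With (14), we obtain

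$$|\Phi(G)-\Phi(G')-\Phi(G'')|\le Cn^{-c}\sum_{l\in G}\gamma_l .$$

Bisect $(j_1,j_2]$ repeatedly down to single steps. There are $O(\ln n)$ levels, the blocks at each level are disjoint, and $\sum_{l>j_1}\gamma_l\le CE$. Therefore

$$\sum_{j_1<j\le j_2}\Phi(\{j\})=\Phi((j_1,j_2])+o(E).$$

One more application of Lemma 10 finishes the proof. □

### Proof of Theorem 1

Let $\eta$ be a fixed positive multiple of $m^{-1/a}$. We first show that, for large $n$,

$$c_0\,\eta^{-a}\int_F\psi\;\le\;|S_{\tau(\eta)}\cap F|\;\le\;C_0\,\eta^{-a}\int_F\psi.\tag{15}$$

*Upper bound.* Choose a smooth $\zeta$ with $1_F\le\zeta\le1$ and $\int\zeta^2\psi\le2\int_F\psi$. Apply Lemma 12 between steps $\tau(2\eta)$ and $\tau(\eta)$, and Lemma 11 at both ends. Each of these steps has $\gamma_j>\eta/2$, so

$$\sum_{\tau(2\eta)<j\le\tau(\eta)}\zeta^2(x_{(j)})\le\eta^{-a}\Big(C_0\int_F\psi+o(1)\Big).$$

Use this for $\eta,2\eta,\ldots,2^{r-1}\eta$, and bound $\tau(2^r\eta)$ by Lemma 9. We get

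$$|S_{\tau(\eta)}\cap F|\le\eta^{-a}\Big(C_0\int_F\psi+C2^{-ra}+o(1)\Big).$$

A large fixed $r$ gives the upper bound.

*Lower bound.* Let $Q$ be a fixed small cube such that, on its concentric double, $\psi$ is within a factor $2$ of a constant $\psi_Q>0$. Choose a smooth $0\le\zeta\le1$ that equals one on $Q$ and is supported in the double. By Lemma 11,

$$\int\zeta^2w\,e_{S_{\tau(\eta)}}^2\le C_0\,\eta^{1-a}\psi_Q|Q| .$$

Cut $Q$ into equal cubical cells of volume $(1+o(1))\Lambda\eta^a/\psi_Q$, where $\Lambda$ is a constant. Suppose that at least half of the cells contain no import point. Lemma 8(b), applied to their inscribed balls, shows that the same integral is at least

$$c_0\Lambda^{1/a-1}\eta^{1-a}\psi_Q|Q|-o(E).$$

This is a contradiction for a sufficiently large $\Lambda=\Lambda(s,d)$. So $Q$ contains at least $c_0\eta^{-a}\int_Q\psi$ import points. The set $F$ contains finitely many disjoint cubes of this kind that together carry at least half of $\int_F\psi$. This proves (15).

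Now put $\eta_+=(C_0I/m)^{1/a}$ and $\eta_-=(c_0I/m)^{1/a}$, with the constants of (15). Taking $F=T$ gives $\tau(\eta_+)\le m\le\tau(\eta_-)$. Hence

$$S_{\tau(\eta_+)}\subset S_m\subset S_{\tau(\eta_-)},$$

and (15) for general $F$ proves the theorem. □

### Proof of Theorem 2(b)

By (12), the monotonicity of $D(S_j)$, and Lemma 11 with $\zeta=1$,

$$\mathcal E(f_{S_m})\le2D(S_{\tau(\eta_+)})+o(E)\le C_0\,\eta_+^{1-a}I+o(E).$$

This is the upper bound, because $(1-a)/a=4s/d$.

For the lower bound, fix finitely many disjoint closed cubes $Q$ with $\psi_Q:=\min_Q\psi>0$ and $\sum\psi_Q|Q|\ge I/2$. Cut each $Q$ into $\lceil(4m\psi_Q|Q|/I)^{1/d}\rceil^d$ equal cells. There are at least $2m$ cells, so any set of at most $m$ centers misses the interiors of at least $m$ of them. Each inscribed ball has $w(z_i)\beta_i^2\ge c_0(I/m)^{1/a}$. Lemma 8(b) with $g=w$ gives

$$c_0\,m\,(I/m)^{1/a}\le(C_0+o(1))\,\mathcal E(f)$$

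for every $f$ built on those centers. □

### Proof of Theorem 4

The fits, the scores and $\boldsymbol\varphi$ take values in the subspace of $\mathbb R^N$ whose coordinates sum to zero. On this subspace $\mathbf W$ is continuous and uniformly positive definite. Read products of vector functions as dot products, replace $w$ by $\mathbf W$, and replace $w\varphi^2$ by $\boldsymbol\varphi^T\mathbf W\boldsymbol\varphi$. The proofs above then need four changes.

1. In (11), move in the direction $q\,\boldsymbol\varphi(x)$. This bounds $|\mathbf R(x)\cdot\boldsymbol\varphi(x)|$, the only component of the score that is used. The proof of Lemma 6 gives $\|q\,\boldsymbol\varphi(x)\|_\lambda^2\le C_0(\boldsymbol\varphi^T\mathbf W\boldsymbol\varphi)(x)\,h^{4s-d}$ under its second set of conditions, and the same bound with $C$ under its first.

2. In Lemma 8(b), take $\zeta$ to be a smooth symmetric matrix function and the $u_i$ to be vectors. For every continuous positive semidefinite $\mathbf G$, the conclusion is
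$$\sum\boldsymbol\beta_i^T\mathbf G(z_i)\boldsymbol\beta_i\le C_0\int\mathbf e^T\mathbf G\mathbf e+o(1)|\mathbf e|_0^2 .$$
Inequality (8) holds coordinate by coordinate, so $C_0$ does not depend on $N$.

3. In Lemma 8(c), use $\mathrm{KL}(\mathbf p+\mathbf v\,\|\,\mathbf p)\le\sum_cv_c^2/p_c$.

4. In (13), the constant $C_1$ may depend on the condition number of $\mathbf W$. When the support of $\zeta$ avoids the zeros of $\boldsymbol\varphi$, it still depends only on $s$ and $d$, because $\bar{\boldsymbol\varphi}_i=\boldsymbol\varphi(z_i)+o(1)$ there.

Elsewhere, $N$ and $\mathbf W$ affect only the constants $c,C$ and the $o(\cdot)$ terms. □

## References

[1] Agarwal, G. & Studden, W. (1980) Asymptotic integrated mean square error using least squares and bias minimizing splines. *Annals of Statistics*, **8**, 1307–1325.

[2] Barron, A., Cohen, A., Dahmen, W. & DeVore, R. (2008) Approximation and learning by greedy algorithms. *Annals of Statistics*, **36**, 64–94.

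[3] Birman, M. & Solomyak, M. (1967) Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik*, **2**, 295–317.

[4] *Greedy kernel quadrature: entropy-based rates and optimal convergence of sequential Bayesian quadrature* (2026). Preprint, arXiv:2612.30488.

[5] Haase, M. (2006) *The Functional Calculus for Sectorial Operators.* Birkhäuser.

[6] Hernández-Lobato, D. & Hernández-Lobato, J. M. (2016) Scalable Gaussian process classification via expectation propagation. *Artificial Intelligence and Statistics*, **19**. arXiv:1507.04513.

[7] Jetter, K., Stöckler, J. & Ward, J. (1999) Error estimates for scattered data interpolation on spheres. *Mathematics of Computation*, **68**, 733–747.

[8] Kwapień, S. & Pełczyński, A. (1970) The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, **34**, 43–68.

[9] Luo, Z. & Wahba, G. (1997) Hybrid adaptive splines. *Journal of the American Statistical Association*, **92**, 107–116.

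[10] Marteau-Ferey, U., Bach, F. & Rudi, A. (2019) Globally convergent Newton methods for ill-conditioned generalized self-concordant losses. *Advances in Neural Information Processing Systems*, **32**.

[11] Santin, G., Wenzel, T. & Haasdonk, B. (2023) On the optimality of target-data-dependent kernel greedy interpolation in Sobolev reproducing kernel Hilbert spaces. arXiv:2307.09811.

[12] Shalev-Shwartz, S., Srebro, N. & Zhang, T. (2010) Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, **20**, 2807–2832.

[13] Siegel, J. & Xu, J. (2022) Optimal convergence rates for the orthogonal greedy algorithm. *IEEE Transactions on Information Theory*, **68**, 3354–3361.

[14] Stone, C. (1982) Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, **10**, 1040–1053.

[15] Taylor, M. (1981) *Pseudodifferential Operators.* Princeton University Press.

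[16] Wenzel, T., Santin, G. & Haasdonk, B. (2021) A novel class of stabilized greedy kernel approximation algorithms: convergence, stability and uniform point distribution. *Journal of Approximation Theory*, **262**, 105508.

[17] Wenzel, T., Santin, G. & Haasdonk, B. (2023) Analysis of target data-dependent greedy kernel algorithms: convergence rates for $f$-, $f\cdot P$- and $f/P$-greedy. *Constructive Approximation*, **57**, 45–74.

[18] Wu, Z. & Schaback, R. (1993) Local error estimates for radial basis function interpolation of scattered data. *IMA Journal of Numerical Analysis*, **13**, 13–27.

[19] Zhu, J. & Hastie, T. (2005) Kernel logistic regression and the import vector machine. *Journal of Computational and Graphical Statistics*, **14**, 185–205.
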